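\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.3in, right=1.3in, top=1.3in, bottom=1.3in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\p}[1]{\mathbb{P}\left( #1 \right)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[Tail bounds with matching leading terms]{Tail bounds with matching leading terms for sums of arbitrary independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $S$ be a sum of $n$ independent real random variables, with no assumptions on their laws. We show that at every level $t$, the quantity $-\log\PP(S\ge t)$ equals a rate $R=R(t)$ up to an error which is $O(\sqrt{R\log R})$ for large $R$, with a universal constant. The rate is the value of an entropy minimisation problem involving only the laws of the individual summands. For identically distributed summands one can use Cram\'er's rate with the mean replaced by an $n$-point lower Riemann sum of the quantile function. The error is then $O(\sqrt R)$, which is optimal for this formula.
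\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be independent real random variables with laws $\mu_1,\dots,\mu_n$ and let $S=\sum X_i$. A basic problem is to read off the size of $\p{S\ge t}$ from the $\mu_i$. Precise answers are available under hypotheses which single out one mechanism for the deviation, such as an exponential tilt of all the summands or one big jump (see \cite{DDS,FGL,Nag}).

Janson \cite{Jan} and Li and Tkocz \cite{LT} gave upper and lower bounds for weighted sums of, respectively, one-sided and two-sided exponentials, whose exponents agree to the leading order as $t\to\infty$. Li and Tkocz asked for which other laws their bounds are tight. They also pointed out that Chernoff's method does not reach heavy tails, and that arguments via moments lose constants in the exponent. Such losses are typical of the general theory: the estimates for moments, tails and quantiles in \cite{GK,HMS,KN,Lat} hold up to constant factors. For arbitrary i.i.d. summands, Hahn and Klass \cite{HK} constructed a function $F$ with $cF(t)^2\le\p{S\ge t}\le 2F(t)$, which determines the exponent within a factor of $2$.

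The purpose of this paper is to determine the leading term of the exponent for all sums at once. Write $D(\nu\|\mu)=\int\log\frac{\dd\nu}{\dd\mu}\,\dd\nu$ for relative entropy. For bounded summands, Chernoff's exponent is the least value of $\sum D(\nu_i\|\mu_i)$ over laws $\nu_i$ whose means add up to at least $t$. If $\nu_i$ is supported on $[c_i,\infty)$, the sum of the means is
\begin{equation}\label{eq:G}
\sum_{i=1}^n c_i+\int_0^\infty G(s)\,\dd s,\qquad G(s)=\sum_{i=1}^n\nu_i\big((c_i+s,\infty)\big).
\end{equation}
Here $G(s)$ is the expected number of summands exceeding their base level $c_i$ by more than $s$. Chernoff's bound can be far off because it allows a fraction of a big jump to be bought for a fraction of its price. We therefore round $G$ down. For an integer $k\ge0$, let
\[
[x]_k=\begin{cases}\lfloor x\rfloor,&0\le x<k+1,\\ x-1,&x\ge k+1,\end{cases}
\]
and define
\begin{equation}\label{eq:R}
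R(t)=\inf\left\{k+\sum_{i=1}^nD(\nu_i\|\mu_i)\ :\ \sum_{i=1}^n c_i+\int_0^\infty[G(s)]_k\,\dd s\ge t\right\}.
\end{equation}
The infimum is over integers $k\ge 0$, reals $c_i$ and probability measures $\nu_i$ on $[c_i,\infty)$. Our main result says that this correction always suffices.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that for all independent real random variables $X_1,\dots,X_n$ and every $t\in\R$,
\begin{equation}\label{eq:main}
\exp\Big(-R-C\sqrt{R+1}\Big)\le\p{S\ge t}\le\exp\Big(-R+C\sqrt{(R+1)\log(R+2)}\Big),
\end{equation}
where $R=R(t)$ and both bounds are read as $0$ when $R=\infty$.
\end{theorem}

Thus $\p{S\ge t}=e^{-(1+o(1))R(t)}$ whenever the probability tends to $0$, uniformly in $n$, $t$ and the laws. The level $t$ is the same in all three terms of \eqref{eq:main}. For i.i.d. summands a simpler formula holds, with no $k$ and no $c_i$: in Cram\'er's rate, replace the mean by a lower Riemann sum of the quantile function (Theorem \ref{thm:iid}).

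We prove Theorem \ref{thm:main} in Section \ref{sec:proof}. The upper bound rests on finding a scale above which few summands jump and at which the sum can still be raised cheaply. To find it, we borrow the passage to a spread measure from work on sunflowers \cite{ALWZ}. We also use random colourings, as in \cite{AYZ}. The lower bound combines Gurvits's capacity inequality \cite{Gur} with switching along alternating paths, a standard device for matchings. Section \ref{sec:iid} treats identically distributed summands. In Section \ref{sec:rem} we show that the error terms cannot be $o(\sqrt R)$ and deduce tail versions of Hoeffding's comparison inequalities. Throughout, $C$ and $c$ are positive universal constants which may change from line to line.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{The upper bound}

It is enough to prove that for $p$ larger than a suitable universal constant,
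\begin{equation}\label{eq:goal}
\p{S\ge t}\ge e^{-p}\quad\Longrightarrow\quad R(t)\le p+C\sqrt{p\log p}.
\end{equation}
We use the size of $p$ without further mention. Set
\[
K=\big\lceil\sqrt{p/\log p}\,\big\rceil,\qquad L=p/K,
\]
so that both $L$ and $K\log p$ are of order $\sqrt{p\log p}$.

An \emph{orthant} is an event $B=\{X_i\ge b_i\text{ for all }i\}$. The summands remain independent conditionally on $B$. If $R_B$ is the rate for their conditional laws, then
\begin{equation}\label{eq:cond}
R(t)\le R_B(t)-\log\p{B}.
\end{equation}
Replacing $X_i$ by $\phi(X_i)$, where $\phi(x)\le x$, cannot decrease $R(t)$. Indeed, a law with density $g$ with respect to the law of $\phi(X_i)$ lifts to $(g\circ\phi)\mu_i$, which has the same relative entropy and is stochastically larger.

These two remarks reduce \eqref{eq:goal} to finitely supported laws. Take increasing finite sets $F_r$ whose union is dense and contains all atoms of the $\mu_i$. Condition on $X_i\ge\min F_r$ for all $i$ and round each $X_i$ down to $F_r$. The probability of the condition tends to $1$. The probability that the rounded sum is at least $t$ tends to $\p{S\ge t}$, since on $\{S=t\}$ every $X_i$ is almost surely at an atom. From now on in this subsection all laws are finitely supported.

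The next proposition selects the scale.

\begin{proposition}\label{prop:scale}
If $\p{S\ge t}\ge e^{-p}$, then there are an orthant $B$, reals $m_i$, a number $\tau\ge0$ and a set $I$ of at most $16K$ indices such that
\begin{equation}\label{eq:gain}
\p{\{S\ge t+4\tau\}\cap B}\ge e^{-p-9L},\qquad \sum_{i\notin I}\p{X_i>m_i+\tau\mid B}\le2e^{-L}.
\end{equation}
Moreover, for every $i$ we have $X_i\ge m_i-\tau$ on $B$ and $\p{X_i=m_i\mid B}>0$.
\end{proposition}

\begin{proof}
Let $A=\{S\ge t\}$. Choose an orthant $B_0$ of positive probability maximising $\p{A\cap B_0}\p{B_0}^{-1/K}$. Comparison with the whole space gives $\p{A\cap B_0}^{1-1/K}\ge e^{-p}$, so
\begin{equation}\label{eq:B0}
\p{A\cap B_0}\ge e^{-p-2L}.
\end{equation}
Let $Q=\PP(\,\cdot\mid B_0)$. By maximality,
\begin{equation}\label{eq:spread}
Q(B'\mid A)\le Q(B')^{1/K}\qquad\text{for every orthant }B'.
\end{equation}
Since the supports are finite, this also covers events defined by strict lower bounds on some of the $X_i$.

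Let $m_i$ be a median of $X_i$ under $Q$ belonging to its support. Let $\tau\ge0$ be the least number for which
\begin{equation}\label{eq:tau}
\sum_iQ(X_i<m_i-\tau)\le16K\quad\text{and}\quad\min_{|I|\le16K}\sum_{i\notin I}Q(X_i>m_i+\tau)\le e^{-L}.
\end{equation}
We claim that
\begin{equation}\label{eq:raise}
Q(S\ge t+4\tau)\ge e^{-6L}Q(A).
\end{equation}
This is trivial for $\tau=0$, so let $\tau>0$. Take independent vectors $X,X'$ with law $Q$. Call $i$ an \emph{ascent} if $X_i'\ge X_i+\tau$. We first show that, given $X\in A$, there are at least four ascents with probability at least $e^{-5L}$. Put $v_i=Q(X_i\le m_i-\tau)$ and $u_i=Q(X_i\ge m_i+\tau)$. By the minimality of $\tau$, one of the following cases occurs.

\emph{Case 1.} $\sum v_i>16K$. As $v_i\le\frac12$, there are four disjoint sets of indices, each with $\sum v_i\ge3K$. By \eqref{eq:spread}, given $A$, each of them fails to contain an index with $X_i\le m_i-\tau$ with probability at most $e^{-3}$. So with probability at least $\frac12$ there are four such indices. With probability at least $\frac1{16}$ we then have $X'_i\ge m_i$ at all four.

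\emph{Case 2.} $\sum_{i\notin I}u_i>e^{-L}$ whenever $|I|\le16K$. Deal the indices cyclically into $16K$ groups, in decreasing order of $u_i$. Every group has $\sum u_i\ge e^{-L}/(16K)$. Hence the event $O_g$ that group $g$ contains an index with $X'_i\ge m_i+\tau$ has probability at least $e^{-L}/(32K)$. Let $\iota_g$ have the law of the first such index given $O_g$, with the $\iota_g$ independent of each other and of $X$.

Split the groups into four batches of $4K$. By \eqref{eq:spread}, given $A$, the probability that $X_{\iota_g}>m_{\iota_g}$ for all $g$ in a given batch is at most $2^{-4}$. Consequently, there are four fixed groups, one from each batch, such that $X_{\iota_g}\le m_{\iota_g}$ holds for all four with conditional probability at least $\frac34(4K)^{-4}$. The conditional probability of four ascents is thus at least
\[
\tfrac34(4K)^{-4}\big(e^{-L}/(32K)\big)^4\ge e^{-5L}.
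\]

In both cases, the event that $X\in A$ and there are four ascents has probability at least $e^{-5L}Q(A)\ge e^{-2p}$. List the indices with $|X_i-X_i'|\ge\tau$ in increasing order. Given the unordered pairs $\{X_i,X_i'\}$, they are ascents independently with probability $\frac12$. Let $M=\lceil4p\rceil$. The probability that the list has at least $M$ entries, with at most three ascents among the first $M$, is at most $4M^32^{-M}\le\frac12e^{-2p}$. So for some four fixed positions in the list, with probability at least $e^{-5L}Q(A)/(2M^4)$ we have $X\in A$ and these positions are occupied by ascents. Exchanging $X_i$ with $X'_i$ at these positions preserves the list, hence the measure, and raises $S$ by at least $4\tau$. This proves \eqref{eq:raise}.

Finally, let $B_1=\{X_i\ge m_i-\tau\text{ for all }i\}$. By \eqref{eq:tau} and $1-x\ge e^{-2x}$ on $[0,\frac12]$, we have $Q(B_1)\ge e^{-32K}\ge e^{-L}$. Increasing events are nonnegatively correlated under the product measure $Q$ (Harris's inequality). Thus \eqref{eq:B0} and \eqref{eq:raise} give the first part of \eqref{eq:gain} for $B=B_0\cap B_1$. The second part follows from \eqref{eq:tau} and $Q(X_i\ge m_i-\tau)\ge\frac12$.
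\end{proof}

To fix the sizes of the big jumps, we use the tail bound for sums of exponentials.

\begin{lemma}\label{lm:box}
Let $Z_1,\dots,Z_k$, $k\ge1$, be independent and finitely supported, and suppose $\p{\sum Z_j\ge s}=e^{-\beta}$. There are $z_j$ in the supports of the $Z_j$ such that $\sum z_j\ge s$ and $\prod\p{Z_j\ge z_j}\ge e^{-\beta}(6\beta+6k)^{-k}$.
\end{lemma}

\begin{proof}
Let $H_j(z)=-\log\p{Z_j\ge z}$ and let $h$ be the minimum of $\sum H_j(z_j)$ over the admissible $z$. We can assume $h>k$. Each $H_j(Z_j)$ is stochastically dominated by a mean one exponential, so by Chernoff's bound (or \cite{Jan}),
\[
e^{-\beta}\le\p{\sum H_j(Z_j)\ge h}\le(eh/k)^ke^{-h}.
\]
Since $\log(ex)\le x/2+1$, this gives $h\le2\beta+2k$, and then $h\le\beta+k\log(6\beta+6k)$.
\end{proof}

We now prove \eqref{eq:goal}. Work conditionally on the orthant $B$ from Proposition \ref{prop:scale}, and let $\mu_i$ denote the conditional laws. Put $t'=t+4\tau$ and $e^{-q}=\p{S\ge t'\mid B}$, so that $q\le2p$. By \eqref{eq:cond} and \eqref{eq:gain}, it suffices to show that $R_B(t)\le q+CL$.

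\emph{Step 1. A common tilt.} Let $W_i=[m_i-\tau,m_i+\tau]$. For $\lambda\ge0$, let $\rho_i^\lambda$ be the probability measure proportional to $e^{\lambda x}\1_{W_i}(x)\mu_i(\dd x)$, and let $\rho_i^\infty$ be its limit. Its mean $a_i(\lambda)$ and its entropy $d_i(\lambda)=D(\rho_i^\lambda\|\mu_i)$ are continuous and nondecreasing on $[0,\infty]$.

A \emph{configuration} $\omega$ consists of a set $T$ of indices and values $y_i>m_i+\tau$, $i\in T$, in the respective supports. It records which summands are above their windows $W_i$, and where. Give it the weight $\mu(\omega)=\prod_{i\in T}\mu_i(\{y_i\})$. By \eqref{eq:gain},
\begin{equation}\label{eq:weight}
\sum_\omega\mu(\omega)=\prod_i\Big(1+\mu_i\big((m_i+\tau,\infty)\big)\Big)\le2^{16K}e\le e^L.
\end{equation}
Let $\lambda_\omega$ be the least $\lambda\in[0,\infty]$ with $\sum_{i\in T}y_i+\sum_{i\notin T}a_i(\lambda)\ge t'$. If there is none, $\omega$ is incompatible with $S\ge t'$ and we discard it. By Chernoff's bound inside the windows, the probability that $\omega$ occurs and $S\ge t'$ is at most
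\[
\mu(\omega)\exp\Big(-\sum_{i\notin T}d_i(\lambda_\omega)\Big).
\]
This is also true, and immediate, when $\lambda_\omega\in\{0,\infty\}$.

The configurations with $|T|>19K$ occur with total probability at most $(2e^{-L})^{3K}\le e^{-q}/4$. Those with $\sum_{i\notin T}d_i(\lambda_\omega)>3p$ contribute at most $e^{L-3p}\le e^{-q}/4$. Discard both kinds. Let $F(\lambda)=\sum_i\min\{d_i(\lambda),3p+1\}$. The remaining configurations have $F(\lambda_\omega)\le p^2$, so the pair $(|T|,\lfloor F(\lambda_\omega)\rfloor)$ divides them into at most $p^3$ classes.

Let $\mathcal C$ be the class with the largest contribution. Let $k\le 19K$ be its value of $|T|$ and $\lambda$ the largest $\lambda_\omega$ in it. For $\omega\in\mathcal C$ we have $F(\lambda)<F(\lambda_\omega)+1$. Hence the truncation in $F(\lambda)$ is inactive for $i\notin T$, and $\sum_{i\notin T}d_i(\lambda)\le\sum_{i\notin T}d_i(\lambda_\omega)+1$. Dropping $\lambda$ from the notation and setting $d=\sum_{i=1}^n d_i$ and $a=\sum_{i=1}^n a_i$, we obtain
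\begin{equation}\label{eq:class}
e^{-q}\le2ep^3e^{-d}\sum_{\omega\in\mathcal C}\prod_{i\in T}e^{d_i}\mu_i(\{y_i\}),\qquad\sum_{i\in T}(y_i-a_i)\ge t'-a\quad(\omega\in\mathcal C).
\end{equation}

\emph{Step 2. The sizes of the jumps.} Suppose $k\ge1$ and assign the indices independently and uniformly to sets $I_1,\dots,I_k$. A given $k$-element set meets all of them with probability $k!/k^k\ge e^{-k}$. Fix a partition for which such sets $T$ carry at least an $e^{-k}$ fraction of the sum in \eqref{eq:class}. Define finite measures on $(0,\infty)$ by
\[
\kappa_j(E)=\sum_{i\in I_j}e^{d_i}\mu_i\big(\{y>m_i+\tau:\ y-a_i\in E\}\big).
\]
Then \eqref{eq:class} yields
\[
e^{-q-L}\le e^{-d}(\kappa_1\otimes\dots\otimes\kappa_k)\Big(\sum z_j\ge t'-a\Big).
\]
By \eqref{eq:weight}, $e^{-d}\prod\kappa_j(\R)\le e^L$. So Lemma \ref{lm:box} applies to the normalised $\kappa_j$ with $\beta\le q+2L\le3p$. It gives $z_1,\dots,z_k>0$ such that
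\begin{equation}\label{eq:z}
a+\sum_j z_j\ge t',\qquad d-\sum_j\log\kappa_j\big([z_j,\infty)\big)\le q+CL.
\end{equation}
When $k=0$, \eqref{eq:z} follows directly from \eqref{eq:class}.

\emph{Step 3. The laws $\nu_i$.} For $i\in I_j$, put
\[
J_i=\{y>m_i+\tau:\ y\ge a_i+z_j\},\qquad\pi_i=\frac{e^{d_i}\mu_i(J_i)}{\kappa_j([z_j,\infty))},
\]
so that $\sum_{i\in I_j}\pi_i=1$. If $k=0$, put $\pi_i=0$. Let $\nu_i=(1-\pi_i)\rho_i+\pi_i\,\mu_i(\,\cdot\mid J_i)$. The two parts have disjoint supports, so for $i\in I_j$,
\[
D(\nu_i\|\mu_i)\le(1-\pi_i)d_i+\pi_i\log\frac{\pi_i}{\mu_i(J_i)}=d_i-\pi_i\log\kappa_j\big([z_j,\infty)\big).
\]
By \eqref{eq:z}, $k+\sum D(\nu_i\|\mu_i)\le q+CL$.

It remains to check the constraint in \eqref{eq:R}. Take $c_i=a_i-2\tau$, so that $W_i\subset[c_i,c_i+4\tau]$. We have $G\ge N+G_0$, where
\[
N(s)=\#\{j:\ z_j+2\tau>s\},\qquad G_0(s)=\sum_i(1-\pi_i)\rho_i\big((c_i+s,\infty)\big).
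\]
The function $N$ takes values in $\{0,\dots,k\}$, while $G_0$ vanishes for $s\ge4\tau$ and has integral $2\tau(n-k)$. Therefore $[G]_k\ge N+G_0-\1_{[0,4\tau)}$, and
\[
\sum c_i+\int_0^\infty[G]_k\ge(a-2\tau n)+\Big(\sum z_j+2\tau k\Big)+2\tau(n-k)-4\tau\ge t'-4\tau=t.
\]
Thus $R_B(t)\le q+CL$, which proves the upper bound.\hfill$\square$

\subsection{The lower bound}

We need the following form of Gurvits's inequality \cite{Gur}, whose proof we recall.

\begin{lemma}\label{lm:Gur}
Let $P(z_1,\dots,z_k)$ be a product of affine functions with nonnegative coefficients. The coefficient of $z_1\cdots z_k$ in $P$ is at least $e^{-k}\inf_{z\in(0,\infty)^k}P(z)/(z_1\cdots z_k)$.
\end{lemma}

\begin{proof}
A real-rooted polynomial $g$ with nonnegative coefficients satisfies $\inf_{z>0}g(z)/z\le eg'(0)$. This is clear if $g(0)=0$, and otherwise follows from $g(z)\le g(0)e^{zg'(0)/g(0)}$. Call a polynomial stable if it is identically zero or has no zeros with all variables in the open upper half-plane. Our $P$ is stable. By the theorems of Gauss--Lucas and Hurwitz, stability survives differentiation and substitution of real values. Hence the univariate inequality applies in $z_k$ when the other variables are fixed and positive. Now pass to $\partial_kP|_{z_k=0}$ and repeat.
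\end{proof}

Fix $k$, $c_i$, $\nu_i$ admissible in \eqref{eq:R}, with $r=k+\sum D(\nu_i\|\mu_i)<\infty$. We shall show that $\p{S\ge t}\ge\exp(-r-C\sqrt{r+1})$. We can assume $k\le n$ and, after a translation, $c_i=0$.

For $u>0$, let $x(u)$ be the length of $\{s>0:G(s)\ge u\}$. This nonincreasing function vanishes for $u>n$ and carries Lebesgue measure on $(0,n]$ to $\sum\nu_i$. Set
\[
w=x(k+1),\qquad m=\int_k^n\min\{x(u),w\}\,\dd u.
\]
Since $[G]_k=\min\{\lfloor G\rfloor,k\}+(G-k-1)_+$, admissibility means that
\begin{equation}\label{eq:adm}
t\le\sum_{j=1}^kx(j)+\int_{k+1}^\infty x(u)\,\dd u=\sum_{j=1}^kx(j)+m-w.
\end{equation}

Attach to each $X_i$ an independent uniform variable, used only to split atoms. This does not change relative entropies. Going from the top down, we can then partition $[0,\infty)$ into sets $E_1,\dots,E_k$ and a remainder $E_0$ such that
\[
\sum_i\nu_i(E_j)=1,\quad E_j\subset[x(j),\infty)\quad(1\le j\le k),\qquad\sum_i\int f\,\dd\nu_i=m,
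\]
where $f(y)=\min\{y,w\}\1_{E_0}(y)$. Let $\mathcal E$ be the event that each of $E_1,\dots,E_k$ contains exactly one summand and all the other summands are in $E_0$. Let $U=\sum f(X_i)$. By \eqref{eq:adm},
\begin{equation}\label{eq:incl}
\mathcal E\cap\{U\ge m-w\}\subset\{S\ge t\}.
\end{equation}

\emph{Step 1. The tilt.} For $\lambda\ge0$, the quantity $Z(\lambda)=\E e^{\lambda U}\1_{\mathcal E}$ is the coefficient of $z_1\cdots z_k$ in
\[
P(z)=\prod_{i=1}^n\Big(\int_{E_0}e^{\lambda f}\dd\mu_i+\sum_{j=1}^kz_j\mu_i(E_j)\Big).
\]
Apply the inequality $\log\int_{[0,\infty)} e^\psi\dd\mu_i\ge\int\psi\,\dd\nu_i-D(\nu_i\|\mu_i)$ to $\psi=\lambda f+\sum_j\1_{E_j}\log z_j$. Summing over $i$ gives $\log P(z)\ge\lambda m+\sum\log z_j-(r-k)$. By Lemma \ref{lm:Gur},
\begin{equation}\label{eq:Z}
Z(\lambda)\ge e^{\lambda m-r}.
\end{equation}
Let $\PP_\lambda$ have density $e^{\lambda U}\1_{\mathcal E}/Z(\lambda)$. If $\PP_0(U\ge m-w)\ge\frac12$, we are done by \eqref{eq:incl} and \eqref{eq:Z}. Otherwise $w>0$, and $\PP_\lambda(U<m-w)\le e^{r-\lambda w}\to0$ as $\lambda\to\infty$. By continuity, we can fix $\lambda>0$ with
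\begin{equation}\label{eq:half}
\PP_\lambda(U<m-w)=\tfrac12.
\end{equation}

\emph{Step 2. Fluctuations under the tilt.} Call $j$ the \emph{label} of $i$ if $X_i\in E_j$. Under $\PP_\lambda$, given the labels, the summands are independent. Those with label $0$ have laws $\rho_i^\lambda$ proportional to $e^{\lambda f}\1_{E_0}\mu_i$, and the laws of the others do not depend on $\lambda$. Let $h_i=1-\int\sqrt{\dd\rho_i^\lambda\,\dd\rho_i^0}\in[0,1]$, with $h_i=0$ if $\mu_i(E_0)=0$. Then
\[
\tfrac12e^{-r/2}\le\int\sqrt{\dd\PP_\lambda\,\dd\PP_0}\le\exp\Big(k-\sum_ih_i\Big).
\]
The first inequality follows from \eqref{eq:half}, because $\dd\PP_\lambda/\dd\PP_0\le e^r$ on $\{U<m-w\}$ by \eqref{eq:Z}. The second follows by conditioning on the labels, of which only $k$ are nonzero. Hence $\sum h_i\le2(r+1)$.

The density $g=\dd\rho_i^0/\dd\rho_i^\lambda$ is a multiple of $e^{-\lambda f}$, and $\int(1-\sqrt g)^2\dd\rho_i^\lambda=2h_i$. Using $\min\{1,|\log g|\}\le3|1-\sqrt g|$, we get for independent $Y,Y'$ with law $\rho_i^\lambda$,
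\begin{equation}\label{eq:hell}
\E\min\big\{1,\lambda^2(f(Y)-f(Y'))^2\big\}\le72h_i.
\end{equation}

\emph{Step 3. Switching.} Take independent samples $X,X'$ from $\PP_\lambda$, with corresponding values $U,U'$. For each $1\le j\le k$, join the index labelled $j$ in $X$ to the index labelled $j$ in $X'$. The components of the resulting multigraph on $\{1,\dots,n\}$ are isolated vertices, paths and cycles (possibly loops).

To \emph{switch} a component is to exchange $X_i$ with $X_i'$ at all its vertices. This preserves $\mathcal E\times\mathcal E$, the multigraph and $U+U'$. In each sample, a component has at most one vertex with label $0$. So a switch changes $U$ by at most $w$.

Put $\Delta_i=f(X_i)-f(X_i')$. Call a component \emph{small} if it is an isolated vertex $i$ (without a loop) with $\lambda|\Delta_i|\le1$, and \emph{large} otherwise. Let $N$ be the number of large components and $\Delta$ the sum of $\Delta_i$ over the small ones. Given the labels, the $\Delta_i$ at isolated vertices are independent and symmetric. Thus \eqref{eq:hell} gives $\E N\le C(r+1)$ and $\lambda^2\E\Delta^2\le C(r+1)$. By \eqref{eq:half} and Markov's inequality, with probability at least $\frac18$,
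\begin{equation}\label{eq:good}
U\ge m-w>U',\qquad N\le C(r+1),\qquad|\Delta|\le\eta:=C\sqrt{r+1}/\lambda.
\end{equation}

Order the large components by their least vertices. Let $U_l$ be the value of $U$ after switching the first $l$ of them (all of them if $l>N$). This operation leaves the ordered list of large components unchanged, so it preserves $\PP_\lambda\otimes\PP_\lambda$. Hence each $U_l$ has the law of $U$.

On the event \eqref{eq:good}, we have $U_0\ge m-w$ and $U_N=U'+\Delta\le m+\eta$, and consecutive terms differ by at most $w$. So the first $U_l$ not exceeding $m+\eta$ is at least $m-w$. A union bound over $l\le C(r+1)$ gives
\[
\PP_\lambda(m-w\le U\le m+\eta)\ge\frac{c}{r+1}.
\]
Finally, by \eqref{eq:incl} and \eqref{eq:Z},
\[
\p{S\ge t}\ge\frac{c}{r+1}Z(\lambda)e^{-\lambda(m+\eta)}\ge\exp\big(-r-C\sqrt{r+1}\big).
\]
Letting $r$ decrease to $R(t)$ completes the proof of Theorem \ref{thm:main}.\hfill$\square$

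\section{Identically distributed summands}\label{sec:iid}

For a law $\nu$ on $\R$, let $q_\nu(u)=\inf\{s:\nu((-\infty,s])>u\}$, $0\le u<1$, be its quantile function. Define
\[
\ell_n(\nu)=\sum_{j=0}^{n-1}q_\nu(j/n)\in[-\infty,\infty),\qquad R_n(t)=n\inf\big\{D(\nu\|\mu):\ \ell_n(\nu)\ge t\big\}.
\]
Note that $\ell_n(\nu)/n$ is a lower Riemann sum for the mean $\int_0^1q_\nu$.

\begin{theorem}\label{thm:iid}
Let $X_1,\dots,X_n$ be i.i.d. with an arbitrary law $\mu$ on $\R$. For every $t\in\R$,
\begin{equation}\label{eq:iid}
\exp\Big(-R_n-C\sqrt{R_n+1}\Big)\le\p{S\ge t}\le\exp\Big(-R_n+C\sqrt{R_n+1}\Big),
\end{equation}
where $R_n=R_n(t)$ and both bounds are read as $0$ when $R_n=\infty$. The upper bound holds more generally for all random variables $X_1,\dots,X_n$ such that
\begin{equation}\label{eq:H}
\E\prod_{i=1}^nf(X_i)\le\Big(\int f\,\dd\mu\Big)^n\qquad\text{for all bounded Borel }f\ge0.
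\end{equation}
\end{theorem}

\subsection{Examples}

For $n=1$, the constraint says that $\nu$ lives on $[t,\infty)$, so $R_1(t)=-\log\p{X_1\ge t}$ exactly. At the other extreme, for a fixed compactly supported $\nu$, the quantity $\ell_n(\nu)/n$ tends to the mean as $n\to\infty$, and the constraint becomes Cram\'er's. Big jumps are covered as well. Suppose $X_1\ge0$, $1\le k\le n$ and $0<u=\p{X_1\ge t/k}\le k/n$. Reweighting $\mu$ to give mass $k/n$ to $[t/k,\infty)$ shows that $R_n(t)\le k\log\frac{k}{nu}$, the price of $k$ jumps of size $t/k$.

There is also a dual form. We have $\ell_n(\nu)\ge t$ if and only if $\nu$ stochastically dominates $\frac1n\sum\delta_{x_j}$ for some $x_j$ with $\sum x_j\ge t$. For fixed $x_j$, this amounts to linear constraints on the masses of finitely many intervals. The minimax theorem therefore gives
\[
R_n(t)=\inf_{x_1+\dots+x_n\ge t}\ \sup_\varphi\Big(\sum_{j=1}^n\varphi(x_j)-n\log\E e^{\varphi(X_1)}\Big),
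\]
with the supremum over bounded nondecreasing $\varphi$. Chernoff's exponent is obtained by using the functions $\varphi(x)=\lambda x$, $\lambda\ge0$, instead.

\subsection{Proof of Theorem \ref{thm:iid}: the upper bound}

Fix a nonincreasing function $x\colon(0,n)\to\R$ carrying the uniform distribution to $\mu$. An \emph{intensity} is a function $g\ge0$ on $(0,n)$ with $\int g=n$. The image $\nu_g$ of the density $g/n$ under $x$ satisfies $nD(\nu_g\|\mu)\le\int g\log g$. The \emph{slices} of $g$ are consecutive intervals $E_1,\dots,E_n$, from left to right, with $\int_{E_j}g=1$.

\begin{lemma}\label{lm:slices}
Let $g$ be an intensity with $\int g\log g\le r$ and let $e_j=\int_{E_j}g\log g$. Then $e_1+\dots+e_j\le r+j$ and $e_j\ge-\log(2r+2)$ for every $j$.
\end{lemma}

\begin{proof}
The function $g\log g-g+1$ is nonnegative and has integral at most $r$. Its integral over $E_j$ is $e_j-1+|E_j|$, which gives the first claim. By Jensen's inequality, $e_j\ge-\log|E_j|\ge-|E_j|/2$. Hence $|E_j|\le2r+2$ and the second claim follows.
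\end{proof}

Assume \eqref{eq:H} and $\p{S\ge t}=e^{-p}>0$. We need to show that $R_n(t)\le p+CL$, where now $L=\lceil\sqrt{p+1}\,\rceil$. By \eqref{eq:H}, the $X_i$ almost surely avoid every given $\mu$-null set. Let $V$ be uniform on $(0,n)$. Given the $X_i$, sample $V_1,\dots,V_n$ independently, with $V_i$ having the law of $V$ given $x(V)=X_i$. Then $X_i=x(V_i)$, and the $V_i$ satisfy \eqref{eq:H} with the uniform distribution in place of $\mu$.

Define the \emph{level} of $v$ by $l(v)=\lfloor\log(1/v)\rfloor$ for $v\le e^{-L}$ and $l(v)=0$ otherwise. By \eqref{eq:H} and monotone convergence,
\[
\E e^{\sum l(V_i)/2}\le\Big(1+\frac1n\sum_{l\ge1}e^{-l/2}\Big)^n\le e^2,
\]
so $\p{\sum l(V_i)>2p+6}\le e^{-p-1}$. Outside this event, the nonzero levels form a partition of an integer not exceeding $2p+6$. An integer $N$ has at most $e^{\pi\sqrt{2N/3}}$ partitions. So there is an event $A\subset\{S\ge t\}$ of probability $e^{-r}$, $r\le p+CL$, on which the multiset of nonzero levels is fixed. Its size $k$ is at most $(2p+6)/L\le CL$.

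Let $g$ be the sum of the densities of the $V_i$ given $A$ (passing to conditional marginals is an idea of Csisz\'ar \cite{Csi}). For bounded $\varphi$, Jensen's inequality and \eqref{eq:H} give
\[
\int\varphi g\le r+n\log\Big(\frac1n\int_0^n e^\varphi\Big).
\]
By the variational formula for entropy, $\int g\log g\le r$. On $A$, the summands are bounded above and their sum is at least $t$, so they are bounded. The numbers $x_j=\int_{E_j}xg$ are thus finite and nonincreasing, with $\sum x_j\ge t$.

We modify $g$ as follows. Each of the first $k$ slices has its mass in a single interval $(e^{-l-1},e^{-l}]$, $l\ge L$. Push these slices forward by $v\mapsto v/e$. This increases $\int g\log g$ by $k$ and empties $(e^{-L-1},e^{-L}]$. If $k<n$, also delete the last slice and spread a unit mass uniformly over the emptied interval. By Lemma \ref{lm:slices}, the new intensity $\tilde g$ satisfies
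\[
\int\tilde g\log\tilde g\le r+k+L+1+\log(2r+2)\le p+CL.
\]
For every $j$, the mass of the $j$th slice of $\tilde g$ lies entirely to the left of the mass of the $j$th slice of $g$. Hence $\nu_{\tilde g}([x_j,\infty))\ge j/n$, so $q_{\nu_{\tilde g}}(1-j/n)\ge x_j$. Summing over $j$ gives $\ell_n(\nu_{\tilde g})\ge t$, as required.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:iid}: the lower bound}

Let $\ell_n(\nu)\ge t$ and $r=nD(\nu\|\mu)<\infty$. By Theorem \ref{thm:main}, it suffices to show that $R(t)\le r+C\sqrt{r+1}$. Take all $c_i$ equal to $b=q_\nu(0)$, which is finite, and let $G(s)=n\nu((b+s,\infty))$. Then $G(s)<n$ for $s>0$, and
\[
\ell_n(\nu)=nb+\int_0^\infty\lfloor G(s)\rfloor\,\dd s.
\]
Let $k=\lceil\sqrt{r+1}\,\rceil$. If $k\ge n$, then $\nu_i=\nu$ is admissible in \eqref{eq:R} and we are done.

Otherwise, consider the intensity $g=\frac{\dd\nu}{\dd\mu}\circ x$, for which $\nu_g=\nu$ and $\int g\log g=r$. By Lemma \ref{lm:slices}, $e_j\le r/k+1$ for some $j\le k$. Double $g$ on $E_j$ and set it to zero on $E_n$. The new intensity $\tilde g$ has
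\[
\int\tilde g\log\tilde g=r+e_j+2\log2-e_n\le r+C\sqrt{r+1}.
\]
Let $\tilde G(s)=n\nu_{\tilde g}((b+s,\infty))$. Where $G<j$, we have $\tilde G\ge G$, so $[\tilde G]_k\ge\lfloor G\rfloor$. Where $G\ge j$, we have $\tilde G=\min\{G+1,n\}$, so again $[\tilde G]_k\ge\tilde G-1\ge\lfloor G\rfloor$. Thus $\nu_i=\nu_{\tilde g}$ is admissible in \eqref{eq:R}.\hfill$\square$

\section{Further remarks}\label{sec:rem}

\subsection{The error terms}

Sums of exponentials already show that the errors in the upper bounds of \eqref{eq:main} and \eqref{eq:iid} cannot be of smaller order than the square root of the rate. Let $\mu$ be exponential with mean $1$, let $n\ge6$ and $t=n^2$. Put $\Lambda=n^2-n-n\log n$. Then
\[
\p{S\ge t}\ge e^{-t}\frac{t^{n-1}}{(n-1)!}\ge e^{-\Lambda-C\log n}.
\]
We claim that $R(t)$ and $R_n(t)$ are both at least $\Lambda+n/16$. Since both are $(1+o(1))n^2$ by the theorems, this proves the assertion.

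Let $\nu_*$ be exponential with mean $n$. If the means of the $\nu_i$ add up to $t+\gamma$, $\gamma\ge0$, then
\[
\sum D(\nu_i\|\mu)=\Lambda+\sum D(\nu_i\|\nu_*)+(1-1/n)\gamma.
\]
A set of length at most $n/4$ has $\nu_*$-measure at most $\frac14$. If $\nu_i$ gives it mass at least $\frac12$, then $D(\nu_i\|\nu_*)\ge\frac18$ by Pinsker's inequality.

For $R_n$, use the set $\bigcup_j[q_\nu(j/n),q_\nu(j/n)+\frac14]$. Either $D(\nu\|\nu_*)\ge\frac18$, or more than half of the mass of $\nu$ lies outside this set, in which case $\gamma\ge n/8$. For $R$, use the sets $[c_i,c_i+n/4]$. Either $\sum D(\nu_i\|\nu_*)\ge n/16$, or $G\ge n/4$ on $[0,n/4]$, in which case $k\ge n/4-1$ or $\gamma\ge n/4$. This proves the claim. We do not know whether the logarithm in \eqref{eq:main} can be removed.

\subsection{Comparison inequalities}

Hoeffding \cite{Hoe} compared expectations of convex functions of sums sampled without and with replacement. Montgomery-Smith and Pruss \cite{MSP} compared tails of norms of independent sums with those of i.i.d. sums having the averaged law, at a level divided by a constant. For real summands, Theorem \ref{thm:iid} compares tails at the same level, with no loss in the leading term of the exponent.

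\begin{corollary}
If $\p{X_1+\dots+X_n\ge t}=e^{-p}$, then $\PP(\tilde S\ge t)\ge\exp(-p-C\sqrt{p+1})$ in each of the following cases.
\begin{enumerate}
\item[(i)] The $X_i$ are independent and $\tilde S$ is a sum of $n$ i.i.d. variables with law $\frac1n\sum\mu_i$.
\item[(ii)] The $X_i$ are sampled without replacement from a finite list of reals, and $\tilde S$ is the sum of $n$ samples from that list with replacement.
\item[(iii)] The $X_i$ are independent and $\tilde S$ is compound Poisson with intensity $\sum\mu_i$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition \eqref{eq:H} holds in (i) by the AM-GM inequality and in (ii) by Maclaurin's inequality. The upper bound in Theorem \ref{thm:iid} gives $R_n(t)\le p+C\sqrt{p+1}$, and we apply the lower bound to $\tilde S$. For (iii), append $N$ summands equal to $0$ and use (i). As $N\to\infty$, the resulting i.i.d. sums converge in total variation to the compound Poisson law.
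\end{proof}

\subsection{How a sum becomes large}

For finitely supported laws, Step 3 in the proof of the upper bound of Theorem \ref{thm:main} exhibits a near-minimiser of \eqref{eq:R}. The summands are confined to windows of a common length and tilted with a single parameter $\lambda$. On top of this, in each of $O(\sqrt{R+1})$ disjoint groups of summands, a total mass of one is moved above the windows to make a jump of at least a prescribed size. In this sense, tilting and big jumps together account for the leading term of the exponent.

\subsection{The role of $k$}

In contrast with Theorem \ref{thm:iid}, one cannot drop $k$ from \eqref{eq:R} and simply use $\lfloor G\rfloor$. Let $X_j$ be uniform on $\{j-1,j\}$ for $1\le j\le N$. Let $X_0$ equal $N$ with probability $2^{-N}$ and $0$ otherwise. For $t=N(N+1)/2$ we have $\p{S\ge t}\le2^{1-N}$. Take all $c_j=0$, let $\nu_0$ be uniform on $\{0,N\}$ and keep the other laws unchanged. Then $G$ is integer-valued with $\int G=t$, yet the entropy is at most $\frac N2\log2$, about half of the true exponent.

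\end{document}
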